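# Rehearsed Memories Harden: An Aging Law for the Cost of Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge maintained from an early stage of pretraining has been found harder to unlearn than knowledge introduced late. The existing explanation relies on features that a late model has not had time to learn. We ask whether a memory keeps hardening after learning is over, when the model's function no longer changes, and we prove that it does. For any smooth model, every schedule of forget and retain steps that holds the fit closely enough, including an adaptive loss gate, slowly minimizes the gradient on which unlearning relies. For two-layer linear networks we derive a sharp aging law. Until an explicit saturation age, a memory of age $s$ has initial unlearning slope of order $s^{-1/2}$, smallest unlearning edit of order $s^{1/4}$, and removal time under retain fine-tuning of order $s$. The constants do not depend on the dimension, and in the small-step limit the models of all ages compute the same function. Aging is absent exactly when one explicit matrix is normal. The usual assumption of shared singular vectors falls inside this exceptional case.

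## 1 Introduction

Anonymous (2026) train language models in which a forget set enters at a stage $\tau$ of pretraining. A gate then re-injects it whenever its perplexity exceeds a target. The final models fit the forget set about equally well, but the earlier the stage, the more slowly they respond to unlearning.

Their theory explains the difference through unfinished learning. In a two-layer linear network whose targets share singular vectors, early injection gives weak features more time to grow. The weights in that model are determined by the function computed, so the effect disappears once training converges. Their lower bound also concerns the distance to the retrained weights, which bounds the unlearning cost only from above.

The gate plays no part in that theory, although it stays active long after the target fit is reached. This leads to our question: *does merely keeping a memory at a constant strength make it harder to remove, and if so, at what rate?* Psychology has a counterpart in Jost's law, which says that of two equally strong memories the older fades more slowly (Jost, 1897).

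We answer in two steps. Theorem 3.3 shows, for any smooth model, that maintenance moves the weights along the set of equally well-fitting models, in the direction that most quickly shrinks the forget gradient. Theorem 3.7 determines the effect of this motion in two-layer linear networks, with matching upper and lower bounds on the unlearning cost itself. For one new association rehearsed on a fraction $\gamma$ of the steps, the cost rises from order $\gamma$ to order $\sqrt\gamma$. Over the same period, the number of fine-tuning steps needed to remove half of it rises from order $1$ to order $\gamma^{-2}$.

## 2 Related Work

Training history is known to affect forgetting. Feng et al. (2026) show that early exposure protects a capability against later fine-tuning, and Yu et al. (2025) show that the outcome of local unlearning depends on the order of training stages. We take the stage protocol, the linear model and the definition of cost from Anonymous (2026), and study how that cost evolves while the function stays fixed.

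The idea that sequential gradient steps penalize disagreement between gradients is not ours. It appears in Nichol et al. (2018) and in the backward error analysis of Smith et al. (2021). Beneventano (2023) shows that an epoch of random reshuffling, in expectation, shrinks the gradient covariance along flat directions. Dherin (2023) finds an additional Lie bracket term for two tasks in a fixed order. These results expand a few steps or one epoch. Theorem 3.3 instead controls order $\eta^{-2}$ steps of size $\eta$ on every path, even when the order of the data depends on the iterates. Its use of a retraction onto a manifold of minimizers follows Katzenberger (1991) and Li et al. (2022), who treat stochastic noise.

For matrix factorizations, Ziyin et al. (2024) derive the drift of the layer imbalance under SGD and describe its equilibria. Our identity (7) is the analogue of their Noether flow. Xu et al. (2026) compute the sharpness at minimal gradient fluctuation, and Pashakhanloo & Zavatone-Veth (2026) derive a slow growth of scale in linear autoencoders. That rescaling layers changes conditioning at a fixed function was stressed by Dinh et al. (2017). We add sharp rates along the whole trajectory and convert them into two-sided bounds for unlearning. We know of no earlier growth law for the unlearning cost at a fixed function.

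## 3 Methods

Section 3.1 defines the protocol, Section 3.2 treats general models, and Section 3.3 gives the aging law. The proofs are in Appendix A.

### 3.1 Problem Formulation

Let $L_r,L_f:\mathbb R^p\to\mathbb R$ be smooth retain and forget losses. Training lasts $T$ steps, of which the first $\tau T$ use only $L_r$. Each later step uses one of the two losses. Counting from the injection,

$$\theta_{t+1}=\theta_t-\eta\big[(1-z_t)\nabla L_r(\theta_t)+z_t\nabla L_f(\theta_t)\big],\qquad z_t\in\{0,1\}.\tag{1}$$

We write $\theta^*_\tau$ for the final model and $\theta_r^*$ for the retain-only model. Fix $\gamma\in(0,1)$. Two schedules are of particular interest.

- **Evenly spaced:** $|\sum_{t<n}(z_t-\gamma)|\le B$ for all $n$, with $B$ independent of $\eta$. This covers any fixed periodic pattern with forget fraction $\gamma$.
- **Gated:** $z_t=1$ exactly when $L_f(\theta_t)$ exceeds a target $\ell_f$. This is the perplexity gate checked at every step, and a form of Polyak's (1967) switching method.

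**Definition 3.1** (Unlearning cost; Anonymous, 2026)**.** *For tolerances $\xi_f,\xi_r\ge0$, the cost $C(\theta)$ is the Euclidean distance from $\theta$ to the set*

$$\{\theta':\ L_f(\theta')\ge L_f(\theta_r^*)-\xi_f,\quad L_r(\theta')\le L_r(\theta_r^*)+\xi_r\}.$$

### 3.2 General Optimization Perspective

Let $g=\nabla L_f-\nabla L_r$. Given target levels $\ell_r,\ell_f$, define the mixture loss

$$L=(1-\gamma)(L_r-\ell_r)+\gamma(L_f-\ell_f).$$

**Assumption 3.2.** *There is a smooth embedded submanifold $\mathcal M$ on which $L_r=\ell_r$, $L_f=\ell_f$, $\nabla L=0$ and $g\neq0$.*

The models in $\mathcal M$ have identical losses, and at each of them the two datasets pull in opposite directions: $\nabla L_f=(1-\gamma)g$ and $\nabla L_r=-\gamma g$. An unlearning flow $\dot\theta=a\nabla L_f-b\nabla L_r$ started on $\mathcal M$ therefore raises the forget loss at the initial rate

$$(1-\gamma)\big((1-\gamma)a+\gamma b\big)\,\|g\|^2 .$$

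Thus $\|g\|^2$ sets the initial slope of gradient ascent, gradient difference and retain fine-tuning alike. Write $\nabla_{\mathcal M}$ for the gradient along $\mathcal M$, and $\rho_t$ for the distance from $\theta_t$ to $\mathcal M$.

**Theorem 3.3.** *Under Assumption 3.2, let $\Theta:[0,r_{\max}]\to\mathcal M$ solve*

$$\Theta'=-\tfrac14\gamma(1-\gamma)\,\nabla_{\mathcal M}\|g\|^2(\Theta).\tag{2}$$

*There are $K,\epsilon_0>0$ such that for every $\eta>0$, every sequence $(z_t)$ and every $n\le r_{\max}/\eta^2$, if*

$$\epsilon_n:=\eta+\|\theta_0-\Theta(0)\|+\max_{t\le n}\rho_t+\eta\sum_{t<n}\rho_t^2\le\epsilon_0,$$

*then $\|\theta_n-\Theta(\eta^2n)\|\le K\epsilon_n$.*

Every schedule that stays within $o(\sqrt\eta)$ of $\mathcal M$ thus follows the same curve, and that curve is steepest descent on the unlearning slope. Both schedules of Section 3.1 qualify.

**Proposition 3.4.** *Assume also that $\nabla^2L$ is positive definite on the normal spaces of $\mathcal M$. Let the schedule be evenly spaced, gated, or evenly spaced up to some step and gated afterwards. If $\eta$ and $\omega=\|\theta_0-\Theta(0)\|$ are small enough, then*

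$$\max_{n\le r_{\max}/\eta^2}\|\theta_n-\Theta(\eta^2n)\|=O(\eta+\omega).$$

**Remark 3.5.** *The scale $\sqrt\eta$ is sharp. Take $\gamma=\frac12$ and $L_f,L_r=\frac12e^xy^2\pm\frac12y$. Then $\mathcal M=\{y=0\}$ and $\|g\|=1$, so (2) is stationary. Start at the origin and switch losses so that $y$ sweeps back and forth between $\pm\sqrt\eta$. Each step raises $e^{-x}$ by at least $\eta y^2/2$, and a constant fraction of steps have $y^2\ge\eta/4$. Hence $x$ moves by a constant within $\eta^{-2}$ steps.*

### 3.3 Two-Layer Linear Networks

Let $\theta=(W_1,W_2)$ with $W_1,W_2\in\mathbb R^{d\times d}$, and put $W=W_2W_1$. With whitened inputs the losses are $L_r=\|W-A_r\|_F^2$ and $L_f=\|W-A_f\|_F^2$. The targets need not share singular vectors. Write

$$A_f-A_r=\beta E,\qquad \|E\|_F=1,\qquad \delta=\gamma\beta>0,\qquad A=A_r+\delta E.$$

Then $A$ minimizes the mixture loss, $\delta$ is the strength of the memory, and $\mathcal M=\{W_2W_1=A\}$. The gate's target is $\ell_f=(\beta-\delta)^2$.

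**Assumption 3.6.** *The singular values of $A$ lie in $[1/\kappa,\kappa]$, the rank of $E$ is $k$, and $\delta\le1/(100\kappa)$. At injection the model is a converged, balanced retain-only solution $\theta_r^*$, meaning that $W_2W_1=A_r$ and $W_1W_1^\top=W_2^\top W_2$. The tolerances satisfy $\xi_f\ge 0$ and $\xi_r\le\delta^2/4$.*

So the forget set makes a small correction to features that the retain data already uses. A balanced solution is the limit of the retain-only run in Anonymous (2026).

Define

$$R(\theta)=\|W_1E^\top\|_F^2+\|W_2^\top E\|_F^2,\qquad \Lambda(\theta)=\|W_1\|_{\rm op}^2+\|W_2\|_{\rm op}^2 .$$

Since $\|g\|^2=4\beta^2R$, we call $R$ the *unlearning slope*. On $\mathcal M$, the largest Hessian eigenvalue of $L$ is $2\Lambda$. The *unlearning time* $N(\theta)$ is the least number of gradient steps on $L_r$ that bring $\|W-A_r\|_F$ down to $\delta/2$, using the best constant step size in the standard range $(0,1/(2\Lambda(\theta))]$.

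The *age* of the memory is

$$s=2\gamma(1-\gamma)\beta^2\eta^2\,(1-\tau)T.$$

With $\|\cdot\|_*$ the nuclear norm, set

$$R_\infty=2\|E^\top AE^\top\|_*,\qquad \bar s=\min\{1+s,\ (R_\infty+\delta)^{-2}\}.$$

In this subsection, $\lesssim$ and $\asymp$ hide positive constants that depend only on $\kappa$ and $k$.

**Theorem 3.7** (Aging law)**.** *Under Assumption 3.6, let the schedule be evenly spaced throughout, or evenly spaced for $t_1$ steps and then gated, where $\eta t_1\to\infty$. Let $\eta\to0$ with the age tending to a fixed $s>0$. Then $\theta_\tau^*$ converges to a point $\Theta(s)\in\mathcal M$ that does not depend on the schedule. For all small enough $\eta$,*

$$R(\theta^*_\tau)\asymp R_\infty+(1+s)^{-1/2},$$

$$\delta\,\bar s^{1/4}\lesssim C(\theta^*_\tau)\lesssim\delta\,(1+s)^{1/4},\qquad\quad \bar s\lesssim N(\theta^*_\tau)\lesssim 1+s .$$

*In particular, the bounds match whenever $1+s\le(R_\infty+\delta)^{-2}$. If $k=1$ and $R_\infty\ge\delta$, then $C(\theta_\tau^*)\asymp\delta\,\bar s^{1/4}$ and $N(\theta_\tau^*)\asymp\bar s$ at every age.*

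**Intuition.** The three exponents have one cause.

(i) *Slope.* To shrink $R$ with the product held fixed, each layer must contract in some directions while the other layer expands in them. This gives $R\asymp s^{-1/2}$ and $\Lambda\asymp s^{1/2}$.

(ii) *Cost.* A small edit of size $c$ changes the memory by about $c\sqrt R$ at most. Removal therefore needs an edit of order $\delta/\sqrt R$.

(iii) *Time.* The expanded directions limit the step size to order $1/\Lambda$, so fine-tuning needs order $\Lambda/R$ steps.

**Key Observation:** *Before saturation, the time needed to remove a memory grows in proportion to the time for which it was maintained, although the model's outputs stay the same.*

We can also say exactly which memories age.

**Corollary 3.8.** *Let $O$ be the orthogonal polar factor of $A$. If $O^\top(A_f-A_r)$ is a normal matrix, then $\Theta(s)$ is constant. Otherwise $R(\Theta(s))$ decreases strictly in $s$, with limit $R_\infty$.*

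Suppose that $A_r=U\Sigma_rV^\top$ and $A_f=U\Sigma_fV^\top$ with non-negative diagonal $\Sigma_r,\Sigma_f$. Then $O=UV^\top$, and $O^\top(A_f-A_r)=V(\Sigma_f-\Sigma_r)V^\top$ is symmetric. Shared singular vectors therefore switch the effect off. A single new association lies at the other extreme.

**Corollary 3.9.** *In Theorem 3.7, let $A_r=I$ and $A_f=I+uv^\top$ for unit vectors $u,v$, and let $\gamma\le1/200$. If $u\perp v$, then with absolute constants*

$$C(\theta_\tau^*)\asymp\min\{\gamma(1+s)^{1/4},\sqrt\gamma\},\qquad N(\theta_\tau^*)\asymp\min\{1+s,\gamma^{-2}\}.$$

*If $u,v$ are independent and uniform on the sphere, then $N(\theta_\tau^*)\gtrsim\min\{1+s,\,d,\,\gamma^{-2}\}$ with probability at least $0.99$.*

## 4 Conclusion

Maintaining a memory by rehearsal implicitly minimizes its response to unlearning. In two-layer linear networks this produces a stage effect that survives convergence, raises the algorithm-independent cost, and obeys sharp power laws.

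In this mechanism the stage matters only through the duration of maintenance. Anonymous (2026) note that their protocol does not separate timing from cumulative exposure, and our results suggest a control. A memory injected late but maintained for equally long should harden equally.

Our results have limits. They concern small steps with exact gradients of each loss. They do not cover independent sampling of the two datasets, weight decay or Adam. The exponents are proved only for two-layer linear networks. The cost bound applies to every unlearning algorithm, whereas the time bound concerns retain fine-tuning with step sizes in the stated range. We ran no experiments, so how much of the effect in language models comes from this mechanism remains open.

## A Proofs

### A.1 Proofs for Section 3.2

Put $\psi=(L_f-\ell_f)-(L_r-\ell_r)$ and $c_t=z_t-\gamma$. Then $g=\nabla\psi$, and (1) reads

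$$\theta_{t+1}=\theta_t-\eta(\nabla L+c_tg)(\theta_t).$$

We work in a small compact neighborhood $\mathcal U$ of the curve $\Theta$. The constants $c,K>0$, and those hidden in $O(\cdot)$ and $\asymp$, may depend on the losses, $\gamma$, the curve and $B$, but not on $\eta$ or $t$. Let $\rho(\theta)$ be the distance to $\mathcal M$, and let $\pi$ be the nearest-point projection.

Near $\mathcal M$, the set $\mathcal Z=\{\psi=0\}$ is a hypersurface that contains $\mathcal M$ and has normal $g$. Let $\chi(\theta)\in\mathcal Z$ be the result of following the vector field $g/\|g\|^2$ from $\theta$ for time $-\psi(\theta)$. The map $\chi$ is smooth, fixes $\mathcal Z$, and is constant along the flow lines of $g$. Hence $D\chi\,g=0$, and on $\mathcal Z$ the derivative $D\chi$ is the orthogonal projector $\Pi$ onto $g^\perp$. Also $\|\theta-\chi(\theta)\|=O(|\psi(\theta)|)$.

Set $\Phi=\pi\circ\chi$. Then $D\Phi\,g=0$ throughout $\mathcal U$, and $\|\theta-\Phi(\theta)\|=O(\rho)$. On $\mathcal M$, the derivative $D\Phi$ is the orthogonal projector $P$ onto the tangent space.

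**Proof of Theorem 3.3.** Suppose first that $\theta_0,\dots,\theta_n\in\mathcal U$. Write $F=\nabla_{\mathcal M}\|g\|^2$, $\Phi_t=\Phi(\theta_t)$ and $\psi_t=\psi(\theta_t)$.

*One step.* Since $\nabla L=0$ on $\mathcal M$, the symmetric matrix $\nabla^2L$ annihilates tangent vectors there, so $P\nabla^2L=0$. The field $D\Phi\,\nabla L$ therefore vanishes on $\mathcal M$ together with its derivative, and is $O(\rho^2)$. Differentiating $D\Phi\,g=0$ along $g$ gives

$$D^2\Phi[g,g]=-D\Phi\,\nabla^2\psi\,g=-\tfrac12F\circ\Phi+O(\rho).$$

By Taylor's formula, with $\nabla L=O(\rho)$ and $\eta^2\rho\le\eta\rho^2+\eta^3$,

$$\Phi_{t+1}-\Phi_t=-\tfrac14\eta^2c_t^2F(\Phi_t)+O(\eta\rho_t^2+\eta^3).\tag{3}$$

*Removing the schedule.* Both possible values of $c_t$ satisfy

$$c_t^2=\gamma(1-\gamma)+(1-2\gamma)c_t.$$

The term linear in $c_t$ telescopes. Indeed,

$$\psi_{t+1}-\psi_t=-\eta c_t\|g(\Phi_t)\|^2+O(\eta\rho_t+\eta^2).$$

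Put $J_t=F(\Phi_t)/\|g(\Phi_t)\|^2$. By (3), $J_{t+1}-J_t=O(\eta^2+\eta\rho_t^2)$, so

$$\eta(\psi_{t+1}J_{t+1}-\psi_tJ_t)=-\eta^2c_tF(\Phi_t)+O(\eta\rho_t^2+\eta^3).$$

Define $Y_t=\Phi_t-\frac14(1-2\gamma)\eta\psi_tJ_t$. Then $Y_t=\Phi_t+O(\eta)$ and

$$Y_{t+1}-Y_t=-\tfrac14\gamma(1-\gamma)\eta^2F(\Phi_t)+O(\eta\rho_t^2+\eta^3).$$

*Summing.* The field $F$ is Lipschitz on the relevant compact part of $\mathcal M$. Hence $e_t=\|Y_t-\Theta(\eta^2t)\|$ satisfies

$$e_{t+1}\le(1+K\eta^2)e_t+K(\eta\rho_t^2+\eta^3).$$

Since $n\eta^2\le r_{\max}$, Gronwall's inequality gives $e_n=O(\epsilon_n)$, and so $\|\theta_n-\Theta(\eta^2n)\|\le K\epsilon_n$.

Finally, $\epsilon_n$ is non-decreasing in $n$, and each step has length $O(\eta)$. For small $\epsilon_0$, the bound at one step therefore places the next iterate in $\mathcal U$. Induction removes the initial supposition. □

**Proof of Proposition 3.4.** Positive definiteness on normal spaces gives $L\asymp\|\nabla L\|^2\asymp\rho^2$ near the curve. We show that under either schedule, as long as the iterates stay in $\mathcal U$,

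$$\rho_t\le K(\rho_0e^{-c\eta t}+\eta).\tag{4}$$

*Evenly spaced schedules.* Let $h_t=\sum_{j<t}c_j$ and $\tilde\theta_t=\theta_t+\eta h_tg(\theta_t)$. Since $|h_t|\le B$, on any bounded set we have

$$\tilde\theta_{t+1}-\tilde\theta_t=-\eta\nabla L(\theta_t)+\eta h_{t+1}\big(g(\theta_{t+1})-g(\theta_t)\big)=-\eta\nabla L(\tilde\theta_t)+O(\eta^2).\tag{5}$$

With $\nabla L$ evaluated at $\tilde\theta_t$, it follows that

$$L(\tilde\theta_{t+1})\le L(\tilde\theta_t)-\eta\|\nabla L\|^2+O(\eta^2\|\nabla L\|+\eta^4)\le(1-c\eta)L(\tilde\theta_t)+K\eta^3.$$

Iterating, and using $\tilde\theta_t-\theta_t=O(\eta)$, gives (4).

*The gate.* Let $f=L_f-\ell_f=L+(1-\gamma)\psi$. In $\mathcal U$ we have $\|\nabla L_f\|^2\ge c$ and $\langle\nabla L_f,\nabla L_r\rangle\le-c$. Each step thus changes $f$ by an amount in $[c\eta,K\eta]$, downwards if $f>0$ and upwards otherwise. We may assume $|f|\le1$ in $\mathcal U$. Then

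$$|f(\theta_t)|\le\max\{|f(\theta_0)|-c\eta t,\ K\eta\}\le|f(\theta_0)|e^{-c\eta t}+K\eta.$$

To control the remaining directions, let $G=L\circ\chi$. We have $G\asymp\rho(\chi(\theta))^2$, $\|\theta-\chi(\theta)\|=O(|\psi|)$ and $|\psi|=O(|f|+\rho^2)$. Therefore $\rho^2\asymp G+f^2$ when $\mathcal U$ is small.

We claim that $q=\langle\nabla G,\nabla L\rangle$ satisfies $q\ge c\rho^2-Kf^2$. First let $\theta\in\mathcal Z$, so that $q=\|\Pi\nabla L\|^2$. Put $\zeta=\theta-\pi(\theta)$. Since $\psi$ vanishes at both $\theta$ and $\pi(\theta)$, we have $\langle g,\zeta\rangle=O(\rho^2)$. Hence

$$\langle\Pi\nabla L,\zeta\rangle=\langle\nabla L,\zeta\rangle+O(\rho^3)\ge c\rho^2,$$

and Cauchy–Schwarz gives $q\ge c\rho^2$ on $\mathcal Z$. For general $\theta$, note that $\nabla q=O(\rho)$, because both $\nabla G$ and $\nabla L$ vanish on $\mathcal M$. With constants changing from step to step,

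$$q(\theta)\ge c\rho(\chi(\theta))^2-K\rho|\psi|\ge c\rho^2-K\psi^2\ge c\rho^2-Kf^2.$$

Next, $\langle\nabla G,g\rangle=0$. Differentiating along $g$ gives $\nabla^2G[g,g]=-\langle\nabla G,\nabla^2\psi\,g\rangle=O(\rho)$. By Taylor's formula,

$$G(\theta_{t+1})=G(\theta_t)-\eta q(\theta_t)+O(\eta^2\rho_t+\eta^3)\le(1-c\eta)G(\theta_t)+K\eta f(\theta_t)^2+K\eta^3.$$

Inserting the bound on $f$ and iterating proves (4), with a smaller $c$.

*Conclusion.* Apply (4) to each of the at most two phases. If $\theta_0,\dots,\theta_n\in\mathcal U$, then $\max_t\rho_t=O(\omega+\eta)$ and $\eta\sum_t\rho_t^2=O(\omega^2+\eta)$. Theorem 3.3 puts $\theta_n$ within $O(\omega+\eta)$ of $\Theta(\eta^2n)$. Hence $\theta_{n+1}\in\mathcal U$, and the claim follows by induction. □

### A.2 Proofs for Section 3.3

Here $L=\|W-A\|_F^2$ and $g=-2\beta(W_2^\top E,\ EW_1^\top)$. Both factors are invertible on $\mathcal M$. So $g\ne0$ there, the product map is a submersion, and the hypotheses of Proposition 3.4 hold. The tangent vectors of $\mathcal M$ are

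$$T_X=(XW_1,\,-W_2X),\qquad X\in\mathbb R^{d\times d}.$$

With age as the time variable, (2) becomes $\Theta'=-\frac12\nabla_{\mathcal M}R$. This flow exists for all $s\ge0$, because $\mathcal M$ is closed and $\int\|\Theta'\|^2\le R(\Theta(0))/2$.

Since $\sigma_{\min}(W_1)\ge\sigma_{\min}(W)/\|W_2\|_{\rm op}$, and symmetrically for $W_2$, every matrix $Z$ satisfies

$$\frac{4\sigma_{\min}(W)^2}{\Lambda}\|Z\|_F^2\le\|W_1Z^\top\|_F^2+\|W_2^\top Z\|_F^2\le\Lambda\|Z\|_F^2.\tag{6}$$

If $\theta$ is balanced and $W$ is invertible, then $W_2=OW_1^\top$ for an orthogonal $O$. Thus $W=OW_1^\top W_1$, so $O$ is the polar factor of $W$ and $\Lambda=2\|W\|_{\rm op}$.

We use two known matrix inequalities. Singular values and eigenvalues are listed in decreasing order.

**Lemma A.1.** *For $a,b\in\mathbb R^{d\times d}$:*

*(a) $2\sigma_i(b^\top a)\le\lambda_i(aa^\top+bb^\top)$ for every $i$.*

*(b) $0\le\|a\|_F^2+\|b\|_F^2-2\|b^\top a\|_*\le\|aa^\top-bb^\top\|_*$.*

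*Proof.* Part (a) is the theorem of Bhatia & Kittaneh (1990). Summing it over $i$ gives the first inequality in (b). Powers & Størmer (1970) prove that $\|P-Q\|_F^2\le\|P^2-Q^2\|_*$ for positive semidefinite $P,Q$. Take $P=(aa^\top)^{1/2}$ and $Q=(bb^\top)^{1/2}$, and note that $\|b^\top a\|_*=\|QP\|_*\ge\operatorname{tr}(QP)$. □

The next lemma is the source of the exponents.

**Lemma A.2.** *Let $\Theta'=-\frac12\nabla_{\mathcal M}R$ with $\Theta(0)$ balanced. At the point $\Theta(s)$,*

$$\Lambda\lesssim(1+s)^{1/2},\qquad 0\le R-R_\infty\lesssim(1+s)^{-1/2},\qquad R\gtrsim(1+s)^{-1/2}.$$

*If $k=1$, then also $\Lambda\lesssim1/R$.*

*Proof.* Put $a=W_1E^\top$ and $b=W_2^\top E$, and define

$$\mu=aa^\top-bb^\top,\qquad \nu=\|\mu\|_*,\qquad x=R-R_\infty,\qquad y(s)=4k\kappa+2\int_0^s\nu .$$

Since $b^\top a=E^\top AE^\top$ on $\mathcal M$, Lemma A.1(b) gives $0\le x\le\nu$.

*The imbalance.* Let $D=W_1W_1^\top-W_2^\top W_2$. Direct differentiation gives $\langle\nabla R,T_X\rangle=2\operatorname{tr}(X\mu)$ for every $X$. For symmetric $X$, the gradient of $\operatorname{tr}(XD)$ is the tangent vector $2T_X$. Hence $\operatorname{tr}(XD')=-\langle T_X,\nabla R\rangle$, which means

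$$D'=-2\mu.\tag{7}$$

Since $D(0)=0$, we obtain $\|D\|_*\le y-4k\kappa$.

*The size of the weights.* Let $S=W_1W_1^\top+W_2^\top W_2$. Lemma A.1, applied to $W_1$ and $W_2^\top$, gives $\operatorname{tr}S\le\|D\|_*+2\|A\|_*$ and $\lambda_i(S)\ge2\sigma_i(A)$. For $j\le\min\{2k,d\}$, subtract the eigenvalues with index above $j$ to get

$$\sum_{i\le j}\lambda_i(S)\le\|D\|_*+2\sum_{i\le j}\sigma_i(A)\le y.\tag{8}$$

In particular, $\Lambda\le2y$.

*A monotone quantity.* Take $X=\operatorname{sign}(\mu)$, with sign zero on the kernel. Then $X^2$ is a projector of rank at most $2k$, so $\|T_X\|^2=\operatorname{tr}(X^2S)\le y$ by (8). Also $\langle\nabla R,T_X\rangle=2\nu$. Therefore

$$x'=-\tfrac12\|\nabla_{\mathcal M}R\|^2\le-\frac{2\nu^2}{y},\qquad y'=2\nu.\tag{9}$$

It follows that $(xy)'\le-2\nu^2+2\nu x\le0$. Since $x(0)\le R(0)\le\Lambda(0)\le2\kappa$, we have $xy\le8k\kappa^2$ at all times.

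*The rates.* Suppose $y(s)\ge4y(0)$, and choose $s_1\le s$ with $y(s_1)=y(s)/4$. By (9), $((\sqrt y)')^2=\nu^2/y\le-x'/2$. Cauchy–Schwarz gives

$$\frac{y(s)}4=\Big(\sqrt{y(s)}-\sqrt{y(s_1)}\Big)^2\le\frac{s\,x(s_1)}2\le\frac{16k\kappa^2s}{y(s)}.$$

In all cases, then, $y(s)\le\max\{16k\kappa,\ 8\kappa\sqrt{ks}\}$. This bounds $\Lambda$.

On $[0,s]$, (9) and $\nu\ge x$ give $x'\le-2x^2/y(s)$, so $x(s)\le y(s)/(2s)$. Together with $x\le2\kappa$, this bounds $R-R_\infty$. The lower bound on $R$ follows from (6), which gives $R\ge4/(\kappa^2\Lambda)$.

*Rank one.* Let $E=uv^\top$ with unit vectors $u,v$, and put $a_0=W_1v$ and $b_0=W_2^\top u$. Then $\mu=a_0a_0^\top-b_0b_0^\top$ and $R_\infty=2|\langle a_0,b_0\rangle|$. The two possibly nonzero eigenvalues of $\mu$ have sum $\|a_0\|^2-\|b_0\|^2$ and product $\langle a_0,b_0\rangle^2-\|a_0\|^2\|b_0\|^2\le0$. Hence $\nu^2=R^2-R_\infty^2$.

If $\nu$ ever vanishes, the flow is at a critical point, and it is constant by uniqueness. Otherwise $\nu'=RR'/\nu$, and (9) gives

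$$\frac{(R+\nu)'}{R+\nu}=\frac{R'}\nu\le-\frac{y'}y.$$

In both cases $(R+\nu)y$ is non-increasing. So $Ry\le2R(0)y(0)\le16\kappa^2$, and $\Lambda\le32\kappa^2/R$. □

We now convert $R$ and $\Lambda$ into cost and time. The convergence part is a standard local argument, in the manner of Arora et al. (2019).

**Lemma A.3.** *Under Assumption 3.6, let $\theta$ satisfy $\|W-A\|_F\le\delta/4$. With $R=R(\theta)$ and $\Lambda=\Lambda(\theta)$,*

$$\frac{\delta}{4\sqrt{R+\delta}}\le C(\theta)\le2\kappa\delta\sqrt\Lambda,\qquad\quad\frac{\Lambda}{40(R+\delta)}\le N(\theta)\le2\kappa^2\Lambda^2.$$

*Proof.* Let $e_0=\|W-A_r\|_F\le5\delta/4$. Every matrix within $e_0$ of $A_r$ has smallest singular value at least $0.97/\kappa$. In particular, $\Lambda\ge2\|W\|_{\rm op}\ge1.94/\kappa\ge150e_0$.

*Cost.* Let $\theta'=\theta+(X_1,X_2)$ satisfy $L_r(\theta')\le\delta^2/4$. Write $W'$ for its product and $c=\|\theta'-\theta\|$. We have $\langle W-A_r,E\rangle\ge3\delta/4$ and $\langle W'-A_r,E\rangle\le\delta/2$. Therefore

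$$\frac\delta4\le|\langle W_2X_1+X_2W_1+X_2X_1,\ E\rangle|\le c\sqrt R+\frac{c^2}2.$$

Solving for $c$ gives

$$c\ge\sqrt{R+\delta/2}-\sqrt R\ge\frac\delta{4\sqrt{R+\delta}}.\tag{10}$$

For the upper bound, take $X_1=0$ and $X_2=(A_r-W)W^{-1}W_2$. The edited network computes $A_r$, so it meets both constraints. Its edit has norm at most $e_0\sqrt\Lambda\,\kappa/0.97\le2\kappa\delta\sqrt\Lambda$.

*Time.* Run gradient descent on $L_r$ from $\theta$ with step size $\alpha\le1/(2\Lambda)$. Denote the iterates by $\theta_j$, and put $e_j=L_r(\theta_j)^{1/2}$ and $G_j=\|\nabla L_r(\theta_j)\|$. We show by induction that $e_j\le e_0$ and $\|\theta_j-\theta\|\le\sqrt\Lambda/10$.

The function $\sqrt{\Lambda(\cdot)}$ is 1-Lipschitz. The induction hypothesis and (6) therefore give

$$\frac{3e_j}{\kappa\sqrt\Lambda}\le G_j\le2.2\sqrt\Lambda\,e_j.\tag{11}$$

The next step has length at most $1.1e_0/\sqrt\Lambda\le\sqrt\Lambda/100$. Along it, $\Lambda(\cdot)\le1.11^2\Lambda$ and $\sqrt{L_r}\le3e_0\le\Lambda/50$. The second derivative of $L_r$ in a unit direction $(X_1,X_2)$ is

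$$2\|W_2X_1+X_2W_1\|_F^2+4\langle W-A_r,X_2X_1\rangle\le2\Lambda(\cdot)+2\sqrt{L_r},$$

which is at most $2.6\Lambda$ along the step. Hence

$$e_{j+1}^2\le e_j^2-\alpha G_j^2/3.\tag{12}$$

By (11) and (12), $\alpha G_j\le2\kappa\sqrt\Lambda\,(e_j-e_{j+1})$. The total path length is thus at most $2\kappa e_0\sqrt\Lambda\le\sqrt\Lambda/40$, which closes the induction.

For $\alpha=1/(2\Lambda)$, (11) and (12) give $e_{j+1}^2\le(1-\frac{3}{2\kappa^2\Lambda^2})e_j^2$. A reduction by the factor $25/4$ suffices, so $N\le\lceil1.23\kappa^2\Lambda^2\rceil\le2\kappa^2\Lambda^2$.

Conversely, suppose $e_n\le\delta/2$ for some admissible $\alpha$. By (10), Cauchy–Schwarz and (12),

$$\frac{\delta^2}{16(R+\delta)}\le\|\theta_n-\theta\|^2\le n\sum_{j<n}\alpha^2G_j^2\le3n\alpha e_0^2\le\frac{5n\delta^2}{2\Lambda}.$$

This is the lower bound on $N$. □

**Proof of Theorem 3.7.**

*Injection.* The gradient flow of $L$ from $\theta_r^*$ conserves $D=0$ and keeps $\|W-A\|_F\le\delta$. Along it, $\Lambda=2\|W\|_{\rm op}$ is bounded, and (6) shows that $\|\nabla L\|^2$ is comparable to $L$. So $L$ decays exponentially, the path has finite length, and it converges to a balanced point of $\mathcal M$. Call this point $\Theta(0)$, and let $\Theta$ be the flow of Lemma A.2.

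Fix a small $\omega>0$, and choose a time $T_\omega$ at which the gradient flow is within $\omega/2$ of $\Theta(0)$. Put $t_0=\lceil T_\omega/\eta\rceil$. For small $\eta$, the schedule is evenly spaced up to step $t_0$. By (5) and Gronwall's inequality, $\theta_{t_0}$ is then within $\omega$ of $\Theta(0)$.

*Maintenance.* Apply Proposition 3.4 from step $t_0$, with $2B$ in place of $B$ and a horizon slightly beyond age $s$. Since $\eta^2t_0\to0$,

$$\limsup_{\eta\to0}\|\theta_\tau^*-\Theta(s)\|=O(\omega).$$

As $\omega$ was arbitrary, $\theta_\tau^*\to\Theta(s)$.

*The bounds.* For small $\eta$, Lemma A.3 applies to $\theta_\tau^*$, and its values of $R$ and $\Lambda$ are within a factor of two of those at $\Theta(s)$. Lemma A.2 gives $R\asymp R_\infty+(1+s)^{-1/2}$, and hence $R+\delta\asymp\bar s^{-1/2}$. By (6) and Lemma A.2,

$$\bar s^{1/2}\lesssim1/R\lesssim\Lambda\lesssim(1+s)^{1/2}.$$

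Substituting into Lemma A.3 gives the bounds on $C$ and $N$. If $k=1$ and $R_\infty\ge\delta$, then $\Lambda\lesssim1/R\asymp\bar s^{1/2}$, so the upper bounds hold with $\bar s$ in place of $1+s$. □

**Proof of Corollary 3.8.** Since $\langle\nabla R,T_X\rangle=2\operatorname{tr}(X\mu)$, a point of $\mathcal M$ is critical for $R|_{\mathcal M}$ exactly when $\mu=0$. At $\Theta(0)$ we have $W_2=OW_1^\top$. With $Z=O^\top E$, this gives

$$\mu=W_1(Z^\top Z-ZZ^\top)W_1^\top.$$

As $W_1$ is invertible, $\Theta(0)$ is critical exactly when $Z$ is normal. If it is not critical, uniqueness of solutions shows that the flow never reaches a critical point, so $R'<0$ at all times. The limit is given by Lemma A.2. □

**Proof of Corollary 3.9.** Here $k=1$, $\beta=1$ and $\delta=\gamma$, and we may take $\kappa=2$. Moreover,

$$R_\infty=2|u^\top Av|=2|\langle u,v\rangle+\gamma|.$$

If $u\perp v$, then $R_\infty=2\gamma\ge\delta$, and the last statement of Theorem 3.7 applies. For independent uniform vectors, $\mathbb E\langle u,v\rangle^2=1/d$. By Markov's inequality, $R_\infty+\delta\le20/\sqrt d+3\gamma$ with probability at least $0.99$. The claim then follows from $N\gtrsim\bar s$. □
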